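# On the Limits of Structural Stability Bounds for GATs: One Head versus Many

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stability bound for a graph neural network is informative when it improves on a bound for the diameter of the network's output set. Gany et al. gave such a diameter bound for single-head GATv1 and left multi-head attention open. We determine how far their bound extends. It holds for every depth and every number of heads if the attention strength is at most $1/\sqrt2$, and in this range we also obtain an informative stability bound. For any larger strength and $K\ge2$ heads, the worst-case diameter at depth $L$ is larger by a factor $\Theta(K^{L/2})$, and deleting one edge of a tree realizes a constant fraction of it. The best graph-independent stability constant then becomes doubly exponential in $L$. The depth at which one edge flip among $N$ nodes can cause a drift comparable to the single-head diameter falls from $\Omega(\log N)$ to $2\log_K\ln N+O(1)$, and to $\log^*N+O(1)$ if the number of heads is unrestricted.

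## 1 Introduction and Motivation

Structural stability bounds control how far the node representations of a graph neural network move when edges are added or deleted [1]. Gany et al. [2] proposed a test for such bounds: they should be smaller than a bound on the diameter of the set of all possible outputs. For single-head GATv1, they bounded this diameter by $2\sqrt N B_L$, where $B_L$ is the largest input norm times the product of the weight norms. Their stability bound never passes the test. They named attention masses and multi-head attention as the next directions.

The second direction matters because GATs were introduced with several heads [3], and the diameter bound rests on a fact about one head: its output is a convex combination of the neighbors' values. Several heads use different combinations in different coordinates, so their concatenation can leave the convex hull. Existing sensitivity analyses bound each head separately and combine the results [4, 5, 6]. Castin et al. [7] obtain tight single-head Lipschitz bounds and leave a finer multi-head analysis open. For the diameter, the head-by-head approach costs a factor $\sqrt K$ per layer. To our knowledge, it was not known when this cost is real.

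We show that it is either absent or fully present, with the transition at attention strength exactly $1/\sqrt2$. Below this value, a maximum principle keeps all representations in the single-head ball. Combined with the attention-mass identity of [2], it gives a stability bound free of the graph size, the degrees and the number of heads. Above it, we construct trees on which a small initial gain in norm sharpens the attention, which in turn increases the gain. In this regime our upper and lower bounds match up to a bounded number of layers, uniformly in the number of heads.

## 2 Preliminaries on Graph Attention Networks

**Graphs.** Graphs are simple and undirected, with $N$ nodes and adjacency matrix $S$. We write $\mathcal N_S^+(i)$ for node $i$ together with its neighbors. The rows of $X$ are the input features, $\|\cdot\|$ is the Euclidean norm, and $\|X\|_{2,\infty}=\max_i\|X_i\|$.

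**Definition 2.1 (Multi-head GATv1).** An $L$-layer, $K$-head, bias-free GATv1 computes $\Phi(S,X)=X^{(L)}$ from $X^{(0)}=X$ as follows. Layer $\ell$ has a matrix $W^{(\ell)}$ whose columns are split into at most $K$ blocks, called heads, and an attention vector $a^{(\ell,k)}$ for each head $k$. Let $z_j=(z_j^1,z_j^2,\dots)$ be the rows of $Z=X^{(\ell)}W^{(\ell)}$. For $j\in\mathcal N_S^+(i)$, set
$$
s^k_{ij}=\operatorname{LeakyReLU}\big(\langle a^{(\ell,k)},(z_i^k,z_j^k)\rangle\big),\qquad
P^k_{ij}=\frac{\exp s^k_{ij}}{\sum_{j'\in\mathcal N_S^+(i)}\exp s^k_{ij'}}.
$$
Row $i$ of $\operatorname{Att}_S(Z)$ is the concatenation over $k$ of $\sum_jP^k_{ij}z_j^k$, and $X^{(\ell+1)}=\sigma(\operatorname{Att}_S(Z))$.

## 3 Stability of multi-head GATs – The main theorems

This section states the results on both sides of the threshold. The proofs are in the appendix.

**Setting.** As in [2], the LeakyReLU slope lies in $[0,1]$, and $\sigma$ is elementwise, $1$-Lipschitz and zero at zero. Features and parameters stay fixed while $S$ changes to $\widehat S$. Write
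$$
\Delta=\|\Phi(S,X)-\Phi(\widehat S,X)\|_F,\qquad
\delta=\|S-\widehat S\|_F,\qquad
B_\ell=\|X\|_{2,\infty}\prod_{t<\ell}\|W^{(t)}\|_{op}.
$$
We assume $B_L>0$. The *attention strength* is
$$
\max_{\ell,k}\;B_{\ell+1}\|a^{(\ell,k)}\|.
$$
For one head, this is the product through which the attention vectors enter [2, Theorem 2].

**Informativeness.** Let $\mathcal R_\Phi(X)$ be the set of outputs over all graphs on the given nodes. Fix $\kappa$ and $K$, and consider all $K$-head networks and inputs of strength at most $\kappa$, of any width and on any number of nodes. Define
$$
D_L=\sup\frac{\operatorname{diam}\mathcal R_\Phi(X)}{2\sqrt N B_L},\qquad
C_L=\sup_{S\ne\widehat S}\frac{\Delta}{\delta B_L}.
$$
Thus $D_L$ is the factor by which the single-head diameter bound must be corrected, and $C_L$ is the best graph-independent stability constant.

Let $L_{\rm crit}(N)$ be the least depth at which one edge flip on $N$ nodes can give $\Delta\ge\sqrt N B_L$. At that depth, no stability bound in terms of $N,\delta,K,L,\kappa$ and $B_L$, whatever its form, can improve on $2\sqrt N B_L$ by more than a factor of two, even for one flip.

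### 3.1 Below the threshold

**Theorem 1 (Stability for any number of heads).** Let $\kappa\le1/\sqrt2$. For every $K$, every graph and every $\ell$, we have $\|X^{(\ell)}\|_{2,\infty}\le B_\ell$. Moreover,
$$
D_L=1\qquad\text{and}\qquad \Delta\le 3\cdot4^L B_L\,\delta .
$$

**Corollary 1.1 (Informativeness).** This stability bound is smaller than $2\sqrt N B_L$ if and only if $\delta<\frac23\,4^{-L}\sqrt N$. Also, $L_{\rm crit}(N)\ge\frac14\log_2(N/18)$ for every $K$.

Since $\delta^2$ is twice the number of flips, at fixed depth the bound remains informative for a number of flips proportional to $N$.

### 3.2 Above the threshold

One sequence governs this regime. For $K\ge2$, let
$$
g_0=1,\qquad g_{t+1}=\min\{\sqrt K\,g_t,\;e^{g_t}\},\qquad \tau(r)=\min\{t:g_t\ge r\}.
$$

**Theorem 2 (Matching bounds above the threshold).** For every $\kappa>1/\sqrt2$ there is an integer $c$, depending only on $\kappa$, such that for all $K\ge2$ and all $L,N\ge c$,
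$$
g_{L-c}\le D_L\le g_{L+c},\qquad
g_{L-c}\le\ln C_L\le g_{L+c},\qquad
|L_{\rm crit}(N)-\tau(\ln N)|\le c .
$$
The examples consist of a tree and the deletion of one edge. They work for every LeakyReLU slope and every activation that equals the identity on $[0,\infty)$, including ReLU and ELU.

**Corollary 2.1 (Few heads and many heads).** Let $\kappa>1/\sqrt2$. For fixed $K\ge2$,
$$
D_L=\Theta(K^{L/2}),\qquad C_L=\exp\big(\Theta(K^{L/2})\big),\qquad L_{\rm crit}(N)=2\log_K\ln N+O(1).
$$
If $K$ is unrestricted, then $D_L$ and $C_L$ are finite, both are towers of exponentials of height $L+O(1)$, and $L_{\rm crit}(N)=\log^*N+O(1)$.

The head-by-head diameter bound $2\sqrt N K^{L/2}B_L$ therefore has the right order as soon as $\kappa$ exceeds $1/\sqrt2$. No such transition occurs with one head, where Appendices A and B give $D_L=1$ and $C_L\le e^{O(L)}$ at every fixed strength.

The examples in Theorem 2 have growing width. The transition itself does not need this.

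**Theorem 3 (Width two).** For every $\kappa>1/\sqrt2$ there is $\beta>1$ such that $D_L\ge\beta^L$ and $C_L\ge\exp(\beta^L)$ for all large $L$, even for networks with two scalar heads and the identity activation.

## 4 A Worked Example

**Setup.** The threshold is visible on a single edge. For $\eta\in[0,\pi/4]$, put
$$
\alpha_\pm=\frac{\cos\eta\pm\sin\eta}{\sqrt2},\qquad
\gamma_\eta(x)=\sqrt2\,\frac{\alpha_+e^{\alpha_+x}+\alpha_-e^{\alpha_-x}}{e^{\alpha_+x}+e^{\alpha_-x}}
=\cos\eta+\sin\eta\,\tanh\frac{x\sin\eta}{\sqrt2}.\tag{1}
$$
Give the two endpoints the unit features $(\alpha_+,\alpha_-)$ and $(\alpha_-,\alpha_+)$. Take $W=I$ and two scalar heads with attention vector $(0,\kappa)$. Each head favors a different endpoint, and both output rows have norm $\gamma_\eta(\kappa)$.

| $\kappa$ | $0.5$ | $1/\sqrt2$ | $0.8$ | $1$ | $2$ | $8$ |
|---|---|---|---|---|---|---|
| $\sin\eta=0.28$ | 0.988 | 0.999 | **1.004** | **1.015** | **1.065** | **1.217** |
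| $\eta=\pi/4$ | 0.880 | 0.947 | 0.976 | **1.034** | **1.246** | **1.414** |

*Table 1: Values of $\gamma_\eta(\kappa)$ from (1). Bold entries lie outside the single-head ball.*

**Results.** As $\eta\to0$,
$$
\gamma_\eta(x)=1+\Big(\frac{x}{\sqrt2}-\frac12\Big)\eta^2+O(\eta^4),\tag{2}
$$
so some $\eta$ increases the norm whenever $\kappa>1/\sqrt2$. Theorem 1 says that no graph, width or number of heads can do so at a smaller strength. This example cannot be iterated, since its two outputs coincide. The work in Theorem 2 lies in maintaining a supply of distinct large vectors, although all nodes share the same attention vectors.

## 5 Conclusion and Future Work

The diameter bound of [2] extends to multi-head GATv1 precisely up to attention strength $1/\sqrt2$. Beyond that value, we determined the worst-case diameter, stability constant and critical depth up to a bounded shift in depth.

These are worst-case statements. The shift $c$ given by our proof is large near the threshold, and our trees contain a node of degree at least $N/2$. The optimal shift and the corresponding rates for bounded-degree graphs remain open. Below the threshold, we have not optimized the base $4$, and we prove only a lower bound on the critical depth.

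## References

[1] F. Gama, J. Bruna and A. Ribeiro. Stability properties of graph neural networks. *IEEE Trans. Signal Process.* 68, 2020.

[2] A. Gany, P. Landrier, B. Cautis, L. V. S. Lakshmanan and S. Maniu. On the informativeness of structural stability bounds for GNNs: GINs versus GATs. arXiv:2611.25603, 2026.

[3] P. Veličković, G. Cucurull, A. Casanova, A. Romero, P. Liò and Y. Bengio. Graph attention networks. *ICLR*, 2018.

[4] H. Kim, G. Papamakarios and A. Mnih. The Lipschitz constant of self-attention. *ICML*, 2021.

[5] G. Dasoulas, K. Scaman and A. Virmaux. Lipschitz normalization for self-attention layers with application to graph neural networks. *ICML*, 2021.

[6] S. M. Emadi. Exact attention sensitivity and the geometry of transformer stability. arXiv:2602.18849, 2026.

[7] V. Castin, P. Ablin and G. Peyré. How smooth is attention? *ICML*, 2024.

[8] K. N. Chueh, C. C. Conley and J. A. Smoller. Positively invariant regions for systems of nonlinear diffusion equations. *Indiana Univ. Math. J.* 26, 1977.

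## A Representation diameter of multi-head GATs

The first lemma tests invariance at a boundary point, an idea familiar from invariant regions of diffusion systems [8].

**Lemma 4 (Maximum principle).** Split the coordinates of $\mathbb R^F$ into $K$ blocks. Let $f_1,\dots,f_K:\mathbb R^F\to\mathbb R$ be continuous, with every difference $f_k-f_l$ being $(1/R)$-Lipschitz. Given $z_1,\dots,z_n$ of norm at most $R$, define $m$ blockwise by
$$
m^k=\frac{\sum_je^{f_k(z_j)}z_j^k}{\sum_je^{f_k(z_j)}}.
$$
Then $\|m\|\le R$.

*Proof.* Rescale so that $R=1$, and suppose $\|m\|>1$. If every $z_j$ is replaced by $tz_j$, then $m$ depends continuously on $t$ and vanishes at $t=0$. We may therefore assume that $\|m\|=1$ and $\|z_j\|<1$ for all $j$. By the definition of $m$,
$$
\sum_j\sum_k e^{f_k(z_j)-f_k(m)}\langle m^k,z_j^k-m^k\rangle=0.\tag{3}
$$
We obtain a contradiction by showing that each inner sum is negative.

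Fix $j$. Put $h=z_j-m$ and $\omega_k=e^{f_k(z_j)-f_k(m)}$. Let $p$ and $q$ be the sums of the positive and negative parts of the numbers $\langle m^k,h^k\rangle$, so that $p-q=\langle m,h\rangle$. The inequality $\|m+h\|<1$ and Cauchy–Schwarz give
$$
q-p>\tfrac12\|h\|^2,\qquad q+p\le\sum_k\|m^k\|\,\|h^k\|\le\|h\|.
$$
If $p>0$, it follows that
$$
\ln\frac qp=2\operatorname{artanh}\frac{q-p}{q+p}\ge2\,\frac{q-p}{q+p}>\|h\|.
$$
Hence $q>e^{\|h\|}p$, which also holds if $p=0$. The Lipschitz hypothesis gives $\omega_k/\omega_l\le e^{\|h\|}$ for all $k,l$. The inner sum in (3) is therefore at most $(\min_k\omega_k)(e^{\|h\|}p-q)<0$. ∎

**Notation for one layer.** Suppose the rows of $Z$ have norm at most $R$ and the attention vectors have norm at most $A$. Put $r=AR$ and $d_i=|\mathcal N_S^+(i)|$. The scores in one row of one head differ by at most $2r$. Consequently,
$$
P^k_{ij}\le\frac{e^{2r}}{d_i},\qquad
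\sum_k\sum_jP^k_{ij}\|z_j^k\|^2\le\min\{K,e^{2r}\}\,R^2.\tag{4}
$$

**Lemma 5 (Growth in one layer).** The rows of $\operatorname{Att}_S(Z)$ have norm at most $\min\{\sqrt K,e^r\}R$. If $r\le1/\sqrt2$, they have norm at most $R$.

*Proof.* The first claim follows from Jensen's inequality and (4). For the second, fix $i$, regard $z_i$ as a constant, and let $f_k(z)=\operatorname{LeakyReLU}(\langle a^k,(z_i^k,z^k)\rangle)$. For $k\ne l$, moving $z$ by $h$ changes $f_k-f_l$ by at most
$$
A(\|h^k\|+\|h^l\|)\le\sqrt2A\|h\|\le\|h\|/R.
$$
Lemma 4 applies. ∎

If $\kappa\le1/\sqrt2$, set $\rho_\ell=1$ for all $\ell$. Otherwise set
$$
\rho_0=1,\qquad\rho_{\ell+1}=\rho_\ell\min\{\sqrt K,e^{\kappa\rho_\ell}\}.
$$
Apply Lemma 5 at layer $\ell$ with $R=\rho_\ell B_{\ell+1}$ and $A=\kappa/B_{\ell+1}$, so that $r=r_\ell:=\kappa\rho_\ell$. Since $\sigma$ does not increase norms, induction gives, on every graph,
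$$
\|X^{(\ell)}\|_{2,\infty}\le\rho_\ell B_\ell,\qquad\text{and hence}\qquad D_L\le\rho_L.\tag{5}
$$

**Lemma 6 (Sharpness of the single-head diameter bound).** $D_L\ge1$ for all $\kappa$, $K$ and $L$.

*Proof.* Use one scalar head, weights $1$, zero attention vectors and the identity activation. Take two cliques of size $n^3$, with features $+1$ and $-1$, and $n^4$ further nodes with feature $0$. In $S_\pm$, join each further node to $n$ nodes of the clique of sign $\pm$, so that each node of that clique receives $n^2$ new edges.

Every node of this component gives attention mass $n/(n+1)$ to the clique. The further nodes therefore output at least $(n/(n+1))^L$ on $S_+$, and at most the negative of this number on $S_-$. Their proportion tends to one as $n\to\infty$. ∎

## B Stability analysis of multi-head GATs

We use the norm $\|H\|_d^2=\sum_id_i\|H_i\|^2\ge\|H\|_F^2$, with $d_i$ computed in $S$.

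We also use the following identity [2, Lemma 18]. Let $p,\widehat p$ be the attention rows of one node and one head on $S,\widehat S$, at the same representations. Then $\|p-\widehat p\|_1=2\max\{\mu^-,\mu^+\}$, where $\mu^-$ is the $p$-mass of the removed neighbors and $\mu^+$ is the $\widehat p$-mass of the added ones.

**Lemma 7 (One-step perturbation bound).** If the rows of $Z$ and $\widehat Z$ have norm at most $R$, then
$$
\|\operatorname{Att}_S(Z)-\operatorname{Att}_{\widehat S}(\widehat Z)\|_d\le\Lambda(r)\|Z-\widehat Z\|_d+2e^{2r}R\,\delta,
\qquad\Lambda(r):=(1+r)\sqrt{1+e^{2r}}.
$$

*Proof.* First fix $S$ and move along the segment from $Z$ to $\widehat Z$, with velocity $U=\widehat Z-Z$. Rows stay in the ball of radius $R$. The output $m_i^k$ of head $k$ at node $i$ is continuous and piecewise smooth, with
$$
\dot m_i^k=\sum_jP^k_{ij}u_j^k+\sum_jP^k_{ij}\,\dot s^k_{ij}\,(z_j^k-m_i^k).
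$$
Here $|\dot s^k_{ij}|^2\le A^2(\|u_i^k\|^2+\|u_j^k\|^2)$ and $\sum_jP^k_{ij}\|z_j^k-m_i^k\|^2\le R^2$. By Cauchy–Schwarz,
$$
\|\dot m_i^k\|^2\le(1+r)^2\Big(\|u_i^k\|^2+\sum_jP^k_{ij}\|u_j^k\|^2\Big).
$$
Multiply by $d_i$ and sum over $i$ and $k$. By (4) and the symmetry of $S$, the result is at most $\Lambda(r)^2\|U\|_d^2$. Integration gives the first term.

Now fix $\widehat Z$ and change the graph. Suppose node $i$ loses $n_i^-$ neighbors and gains $n_i^+$. Put $n_i=n_i^-+n_i^+$ and $\widehat d_i=|\mathcal N^+_{\widehat S}(i)|$. In each head, (4) and $d_i\le\widehat d_i+n_i^-$ give
$$
d_i\mu^-\le e^{2r}n_i^-,\qquad d_i\mu^+\le e^{2r}n_i^++n_i^-.
$$
Thus $d_i\|p-\widehat p\|_1\le2e^{2r}n_i$. By Cauchy–Schwarz,
$$
d_i\Big\|\sum_j(p_j-\widehat p_j)\widehat z_j^k\Big\|^2\le2e^{2r}n_i\sum_j(p_j+\widehat p_j)\|\widehat z_j^k\|^2.
$$
By (4), the sum over the heads is at most $4e^{4r}R^2n_i$. Since $\sum_in_i=\delta^2$, this gives the second term. ∎

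For $\delta>0$, let $E_\ell=\|X^{(\ell)}-\widehat X^{(\ell)}\|_d/(\delta B_\ell)$, where $\widehat X^{(\ell)}$ is computed on $\widehat S$. Lemma 7 and (5) yield
$$
E_0=0,\qquad E_{\ell+1}\le\Lambda(r_\ell)E_\ell+2e^{2r_\ell}\rho_\ell.\tag{6}
$$

*Proof of Theorem 1 and Corollary 1.1.* The row bound and $D_L=1$ follow from (5) and Lemma 6. Since $\Lambda(1/\sqrt2)<4$ and $2e^{\sqrt2}<9$, (6) gives $E_{\ell+1}\le4E_\ell+9$, and so $E_L<3\cdot4^L$. The corollary follows by comparing the bounds, with $\delta=\sqrt2$ for one flip. ∎

For $K\ge2$, the inequality $e^x\ge2x$ gives
$$
g_{t+1}\ge\sqrt2\,g_t.\tag{7}
$$
Constant factors can therefore be absorbed into shifts of the index, uniformly in $K$.

**Lemma 8 (Upper bounds above the threshold).** Let $\kappa>1/\sqrt2$ and $K\ge2$, and let $c_0$ be an integer with $2^{c_0/2}\ge2\kappa$. Then
$$
D_L\le g_{L+c_0},\qquad\ln C_L\le g_{L+c_0+6},\qquad L_{\rm crit}(N)\ge\tau(\ln N)-c_0-10.
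$$

*Proof.* We have $2r_0\le g_{c_0}$. Since $2re^r\le e^{2r}$, we also have $2r_{\ell+1}\le\min\{\sqrt K\cdot2r_\ell,\,e^{2r_\ell}\}$. By induction, $\rho_\ell\le2r_\ell\le g_{\ell+c_0}$, which proves the first bound.

Put $x=g_{\ell+c_0}\ge1$. Then $\Lambda(r_\ell)\le\sqrt2e^x\le e^{2x}$ and $2e^{2r_\ell}\rho_\ell\le2xe^x\le e^{2x}$. So (6) implies $E_{\ell+1}+1\le e^{3x}(E_\ell+1)$. By (7),
$$
\ln C_L\le3\sum_{\ell<L}g_{\ell+c_0}\le8g_{L+c_0}\le g_{L+c_0+6}.
$$
Finally, if one flip gives $\Delta\ge\sqrt NB_L$, then $N\le2C_L^2$. Hence $\ln N\le4g_{L+c_0+6}\le g_{L+c_0+10}$. ∎

## C Lower bounds above the threshold

Fix $\kappa>1/\sqrt2$. In the final examples, inputs have norm at most $\kappa$ and matrices have operator norm at most $1$. Attention vectors have the form $(0,b)$ with $\|b\|\le1$. Hence $B_\ell\le\kappa$, and the strength is at most $\kappa$.

### C.1 Computing on trees

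A *program of depth $t$* consists of $t$ such layers and a final matrix $W^{(t)}$. We run it on a rooted tree whose leaves are all at distance $t$ from the root. Only the leaves have nonzero features, called the *inputs*. The root is given a parent, beyond which all features are zero. The *value* of a node at height $\ell$ is its row of $X^{(\ell)}W^{(\ell)}$.

After $\ell$ layers, every node at distance more than $\ell$ from the leaves still has representation zero. A node at height $\ell+1$ therefore aggregates the values $z_j$ of its children and two zero rows, its own and its parent's. Until Section C.4, all values and all vectors $b$ are entrywise nonnegative. LeakyReLU and $\sigma$ then act as the identity in this aggregation, and head $k$ outputs
$$
y^k=\frac{\sum_je^{\langle b,z_j^k\rangle}z_j^k}{2+\sum_je^{\langle b,z_j^k\rangle}}.\tag{8}
$$
In particular, the value of a node depends only on its subtree.

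To extend a program, we split the columns of its final matrix into $J$ heads of equal width and give them a common $b$. We then append the final matrix
$$
(y^1,\dots,y^J)\mapsto J^{-1/2}(y^1+\dots+y^J),
$$
which has operator norm $1$.

A program *produces* a set $\mathcal U$ if every $u\in\mathcal U$ is the root value of some tree. The tree may depend on $u$, but the program may not. We call $r$ *$(t,n)$-reachable* if every finite set of nonnegative vectors of norm at most $r$, in any dimension, is produced at depth $t$ from inputs of norm at most $\kappa$, using trees with at most $n$ nodes.

### C.2 Amplifying the representations

**Lemma 9 (Amplification with two heads).** For every $\lambda>1/\sqrt2$, every finite set $\mathcal U$ of nonnegative vectors is produced by a two-head program from inputs of norm at most $\lambda$.

*Proof.* By (2) and continuity, we can fix $\eta\in(0,\pi/4)$ and $\beta>1$ with $\gamma_\eta(\lambda/\beta)>\beta$.

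Consider a node with $M$ children of value $(\alpha_+v,\alpha_-v)$ and $M$ children of value $(\alpha_-v,\alpha_+v)$. All these values have norm $\|v\|$. By (1) and (8), the node has value
$$
\theta(x)\gamma_\eta(x)\,v,\qquad x=\langle b,v\rangle,\qquad
\theta(x)=\frac{M(e^{\alpha_+x}+e^{\alpha_-x})}{2+M(e^{\alpha_+x}+e^{\alpha_-x})}\ge\frac M{M+1}.\tag{9}
$$
Call this a *merge*. The same construction with $\eta=0$ is a *relay*. It has only one distinct child value, and $\gamma_0=1$.

Define the rank of $u$ as the least $j\ge0$ with $\|u\|<\lambda\beta^j$. We induct on $\sum_{u\in\mathcal U}3^{\operatorname{rank}u}$, over all dimensions at once. If every rank is zero, the depth-zero program $W^{(0)}=I$ works.

Otherwise choose $u_*\in\mathcal U$ of rank $j\ge1$, set $b=u_*/\|u_*\|$, and take $M$ large. A merge with $v=su_*$ has value $s\,\theta(s\|u_*\|)\gamma_\eta(s\|u_*\|)\,u_*$. The coefficient is continuous in $s$ and vanishes at $s=0$. It exceeds $1$ at $s=1/\beta$, because $\|u_*\|\ge\lambda$ and $\gamma_\eta$ is increasing. So $u_*$ is obtained from two child values of rank at most $j-1$.

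In the same way, every other $u\in\mathcal U$ is the value of a relay with $v=su$ for some $s\le1+1/M$. For large $M$ this does not increase its rank, since rank is defined by a strict inequality.

As $2\cdot3^{j-1}<3^j$, the induction hypothesis applies to the set of all child values. Extending its program by one layer produces $\mathcal U$. ∎

This procedure amplifies one vector per layer, so its depth depends on $|\mathcal U|$. A tensor product removes that dependence.

**Lemma 10 (Uniform amplification).** Every $r$ is $(T_0,n_0)$-reachable with two heads, for some $T_0,n_0$ depending only on $r$ and $\kappa$.

*Proof.* Fix $\lambda\in(1/\sqrt2,\kappa)$, and choose $s>0$ with $\lambda\sqrt{1+r^2/s^2}\le\kappa$. By Lemma 9, some program and tree produce the scalar $s$ from inputs of norm at most $\lambda$. Let $T_0$ be the depth and $n_0$ the size of the tree.

For a nonnegative $u\in\mathbb R^F$ with $\|u\|\le r$, put $\bar u=(u/s,1)$. Replace every matrix $W$ by $W\otimes I_{F+1}$, every $b$ by $b\otimes(0,\dots,0,1)$, and every input $x$ by $x\otimes\bar u$. The new program does not depend on $u$, and the new inputs have norm at most $\kappa$.

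The scores in (8) are unchanged, so by induction every value $z$ becomes $z\otimes\bar u$. The root value is $s\bar u=(u,s)$. We let the final matrix delete the last coordinate. ∎

**Lemma 11 (Gain from $J$ heads).** Suppose $r$ is $(t,n)$-reachable, $1\le J\le K$ and $0\le\mu\le r$. Then
$$
r'=\sqrt J\,\theta\sqrt{r^2-\mu^2},\qquad\text{where }\theta=\frac{e^\mu}{e^\mu+J+1},
$$
is $(t+1,Jn+1)$-reachable.

*Proof.* For each target $u$ with $\|u\|\le r'$, set $v=(u/(\sqrt J\theta),\mu)$, so that $\|v\|\le r$. Use $J$ children, the $k$th having $v$ in block $k$ and zero in the other blocks. By hypothesis, one program produces all these child values for all targets.

Let $b$ select the last coordinate of a block. By (8), every head outputs $\theta v$, so the root has value $\sqrt J\theta v$. Deleting the last coordinate gives $u$. ∎

**Lemma 12 (Reaching $g_t$).** There are $T_0,n_0$, depending only on $\kappa$, such that $g_t$ is $(T_0+t,(n_0+1)K^t)$-reachable for all $K\ge2$ and $t\ge0$.

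*Proof.* We use Lemma 11 in two ways.

(i) For $r\ge2$, take $\mu=r/2$ and $J=\min\{K,\lfloor e^{r/2}\rfloor\}$. Then $\theta\ge1/3$ and $J\ge\frac12\min\{K,e^{r/2}\}$, so
$$
r'\ge\tfrac r5\min\{\sqrt K,e^{r/4}\}.
$$

(ii) For $r\ge\max\{24,\sqrt K\}$, take $\mu=3\ln r$ and $J=K$. Then $\theta\ge1-(K+1)/r^3\ge1-2/r$ and $\sqrt{r^2-\mu^2}\ge r-\mu^2/r\ge r-5$. Since $17\sqrt2>24$,
$$
r'\ge\sqrt K(r-7)\ge24+\sqrt K(r-24).
$$

By Lemma 10, $125g_0$ is $(T_0,n_0)$-reachable. Suppose $r=125g_t$ is reachable at depth $T_0+t$. If $e^{r/4}\le\sqrt K$, then (i) reaches $25e^{31g_t}\ge125g_{t+1}$, and we repeat the argument.

Otherwise (i) reaches $25\sqrt Kg_t\ge24+\sqrt Kg_t$. From then on (ii) applies at every step. It reaches $24+K^{j/2}g_t\ge g_{t+j}$ at depth $T_0+t+j$, for every $j\ge1$.

Each step multiplies $n+1$ by at most $K$, which gives the size bound. ∎

### C.3 Deleting one edge

The last step uses the fact that one score $r$ outweighs $e^r$ zero scores. The same effect underlies the mean-field lower bound of [7].

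**Lemma 13 (Broadcast).** Suppose a program of depth $t$ produces the scalar $r>0$, from inputs of norm at most $\kappa$, on a tree with $n$ nodes. If $N=\lfloor e^r\rfloor\ge2(n+1)$, then there are a network of depth $L=t+2$, a tree on $N$ nodes and one edge deletion with
$$
\Delta\ge\frac{r}{6\kappa}\sqrt N\,B_L.
$$
In particular, $D_L\ge r/(12\kappa)$ and $C_L\ge re^{r/2}/(12\kappa)$.

*Proof.* Make the parent of the root a hub with $m=N-n-1\ge N/2$ pendant nodes. The hub and its pendant nodes have zero features. Add two layers, each with one scalar head and $b=1$. The first uses the final matrix of the program, and the second has weight $1$.

After the first of these layers, the hub holds $re^r/(e^r+m+1)\ge r/2$, and the pendant nodes still hold zero. After the second, each pendant node holds at least $r/4$.

If the edge between the root and the hub is deleted, the whole star stays at zero. Hence $\Delta\ge\sqrt m\,r/4\ge\sqrt N r/6$, and $0<B_L\le\kappa$. The last two claims use $\delta=\sqrt2$ and $N\ge e^r/2$. ∎

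*Proof of Theorem 2.* Lemma 8 gives one side of each estimate. For the other, let $r\ge2$ and $t=\tau(r)$. By (7), $t\le\lceil2\log_2r\rceil$.

We use only $K'=\min\{K,\lceil r\rceil^2\}$ heads. The sequence $g'$ defined with $K'$ still satisfies $g'_t\ge r$. Indeed, either it agrees with $g$ up to index $t$, or at the first disagreement it is at least $\sqrt{K'}=\lceil r\rceil$.

By Lemma 12, the scalar $r$ is produced at depth $T_0+t$ on a tree with at most
$$
(n_0+1)\lceil r\rceil^{2t}=e^{O(\ln^2r)}
$$
nodes, uniformly in $K$. So there is $r_0\ge12\kappa$, depending only on $\kappa$, such that Lemma 13 applies for every $r\ge r_0$. The resulting depth is $T+\tau(r)$, where $T=T_0+2$.

Taking $r=\ln N$ gives $L_{\rm crit}(N)\le T+\tau(\ln N)$ for $N\ge e^{r_0}$. For $L\ge T+2\log_2r_0$, taking $r=g_{L-T}$ gives
$$
D_L\ge\frac{g_{L-T}}{12\kappa},\qquad\ln C_L\ge\frac{g_{L-T}}2.
$$
By (7), both are at least $g_{L-c}$ for a suitable $c$ depending only on $\kappa$. ∎

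*Proof of Corollary 2.1.* For fixed $K$, (7) shows that $e^{g_t}\ge\sqrt Kg_t$ for all large $t$. Hence $g_t=\Theta(K^{t/2})$ and $\tau(r)=2\log_Kr+O(1)$.

For fixed $t$, the number $g_t$ is nondecreasing in $K$, and for large $K$ it equals the $t$-fold exponential of $1$. Thus $\tau(\ln N)=\log^*N-1$ for large $K$. The remaining claims follow because $c$ does not depend on $K$. ∎

### C.4 Two scalar heads

*Proof of Theorem 3.* Values now lie in $\mathbb R^2$ and may be negative, so (8) holds with LeakyReLU applied to the scores. The matrices between layers are rotations. Call a set *available* if one program produces it from inputs of norm at most $\kappa$. The disc of radius $\kappa$ is available at depth zero.

We find constants $n,M$ and $\zeta>1$ with the following property. If the disc of radius $s\ge\kappa$ is available, then $n$ further layers, with $2M$ children per node, make the disc of radius $\zeta s$ available. We use $b=\kappa/s$ in these layers. After rescaling the values, we may assume $s=1$ and $b=\kappa$.

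By (2), choose $\eta$, $\lambda\in(0,1)$, $\xi$ and $\zeta$ with $1<\zeta<\xi<\lambda\gamma_\eta(\kappa\lambda)$. Let $Q=[0,\xi/\sqrt2]^2$. By compactness, the closed disc of radius $\zeta$ is covered by the open unit disc and the interiors of finitely many rotations $Q_1,\dots,Q_n$ of $Q$. Choose $\varepsilon\in(0,1-\lambda)$ so that the closed $\varepsilon$-ball around each of its points lies in one of these sets.

A relay with $2M$ children of value $v$ acts coordinatewise and continuously on $v$. As $M\to\infty$, it tends to the identity uniformly on bounded sets. By the intermediate value theorem, for large $M$ every $u$ with $\|u\|\le\zeta+1$ is the output of a relay with $\|v-u\|\le\varepsilon/n$. This remains true if the layer is conjugated by a rotation. So once the $\varepsilon$-ball around a point of norm at most $\zeta$ is available, that point stays available for the next $n$ layers. In particular, the disc of radius $\lambda$ stays available throughout.

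For $v_1,v_2\in[0,\lambda]$, take $M$ children of value $(\alpha_+v_1,\alpha_-v_2)$ and $M$ of value $(\alpha_-v_1,\alpha_+v_2)$. These lie in the disc of radius $\lambda$. As in (9), head $k$ outputs $\theta(\kappa v_k)\gamma_\eta(\kappa v_k)v_k/\sqrt2$. For large $M$, this takes every value in $[0,\xi/\sqrt2]$. One layer thus makes $Q$ available. Conjugating the $j$th layer by a rotation makes $Q_j$ available instead. After $n$ layers, the disc of radius $\zeta$ is available.

Iterating and projecting onto one coordinate produces the scalar $r=\lambda\kappa\zeta^{\lfloor(L-2)/n\rfloor}$ at depth $L-2$, on a tree with at most $(2M+1)^{L-2}$ nodes. Lemma 13 applies for all large $L$, and any $\beta\in(1,\zeta^{1/n})$ has the required properties. ∎
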